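\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\uls}{uls}
\DeclareMathOperator{\rk}{rk}

\title{\bf Validating exact-sum programs on expansions of any length:\\
polynomial time in each precision,\\ undecidable over all precisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs that an operator on floating point expansions is correct for all lengths rest on invariants found by hand. We determine how far they can be automated. Our programs make a fixed number of passes over sorted lists. They combine finitely many registers by exact sums, never duplicate a summand, and branch on linear tests. The arithmetic has radix 2, precision $p$, rounding to the nearest even and unbounded exponents. The input has a bounded number of components in any range of $p$ exponents.

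For each such program, correctness in precision $p$ on inputs of all lengths is decidable in time polynomial in $p$. The sets of precisions in which these programs are correct, written in binary, are exactly the context-sensitive sets. Hence correctness in all precisions is undecidable. The decision procedure relies on a numerical fact: any sequence of exact sums on $r$ floats changes them a number of times bounded by a function of $r$ alone.
\end{abstract}

\section*{Introduction}

We start from one operator and ask whether a computer could have proved it unaided. We then recall what is known and state our answer.

\subsection*{Motivation}

Boldo, Daumas, Moreau-Finot and Th\'ery \cite{BDMT} add two expansions by merging their components and feeding them, most significant first, to an operator named $\Sigma_3$. It keeps two floats. For each new component it performs three exact sums and tests whether the last error is zero. Their main theorem bounds the overlap of the output for lists of any length and in any precision, with a bound that depends on both. The proof is checked by Coq, but its invariant had to be supplied by the authors. A change to the operator calls for a new proof.

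Enumeration cannot replace this work. Two double precision registers hold more than $2^{100}$ pairs of significands, the distance between their exponents is unbounded, and the shortest counterexample could be long.

\subsection*{One precision {\em versus} all precisions}

A theorem of this kind quantifies over the length and over the precision. The author of a library needs all the lengths in one precision. The author of a generic proof wants all the lengths in all the precisions. We show that the first problem has a polynomial time solution for each program and that the second has no algorithmic solution.

\subsection*{Prior art}

\paragraph{Floating point expansions}
The classical algorithms are those of Priest \cite{Pri} and Shewchuk \cite{She}. The renormalization algorithm of \cite{JMMP} was later proved interactively in Coq \cite{BJMP}. Iterated exact sums, performed in a prescribed order, go back to Pichat \cite{Pic}. We need a bound on such iterations that holds for every order and does not depend on the precision.

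\paragraph{Automatic validation}
Zhang and Aiken \cite{ZA} validate networks of exact sums of a fixed size. They abstract a float by its sign, its exponent and its runs of leading and trailing bits. Their method is sound but not complete. Our \emph{shapes} are a part of their abstraction; we recover completeness by also guessing carries. One fixed sequence of instructions can be analysed exactly, even with $p$ as a variable, in existential B\"uchi--Semenov arithmetic \cite{CMS}. Neither approach handles a loop over a list of unbounded length. We know of no earlier complete procedure for such loops with unbounded exponents, nor of one that is polynomial in $p$.

\paragraph{Automata}
Checking linear constraints by a finite automaton on carries is classical \cite{BC}. Alur and \v{C}ern\'y \cite{AC} obtain decidability for list programs by forbidding copies, but their data are only compared, never added. Our lower bound stores a counter as the offset between two periodic events. We take that idea from the work of Alur, Henzinger and Vardi on parametric timed automata \cite{AHV}. Here the period is the precision, and rounding measures it.

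\subsection*{Contributions}

All the results concern the programs of Section~\ref{sec:prog}, in radix 2, with even rounding and unbounded exponents. The input is sorted, and at most $K$ of its components fall in any range of $p$ exponents, where $K$ is fixed with the program. This includes the adder of \cite{BDMT} on inputs whose successive components decrease by a factor of at least $2^{p/2}$.

The first contribution is a complete decision procedure (Theorem~\ref{th:main}). For a fixed program it runs in time polynomial in $p$. It either establishes correctness for all lengths or returns a counterexample of polynomial length. It also computes the best overlap constant exactly, provided that this constant lies between two fixed powers of $2^p$ (Theorem~\ref{th:best}).

The second contribution is the converse (Theorems~\ref{th:count} and~\ref{th:all}). A set of precisions is the set in which some program is correct if and only if it is recognized in nondeterministic space $O(\log p)$. For example, one program is correct exactly when $p$ is prime. Correctness in all precisions is undecidable, even for one deterministic pass that uses only exact sums and comparisons.

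Section~1 proves the numerical facts. Section~2 turns them into the decision procedure and then establishes its limits.

\section{Definitions and properties of the exact sum}

\subsection{Floating point numbers}

Let $p\ge2$. A {\bf float} is a number $n2^k$ with $n,k\in\mathbb Z$ and $|n|<2^p$. For a real $x\ne0$, the {\bf exponent} is $E(x)=\lfloor\log_2|x|\rfloor$, and
\[
\ufp(x)=2^{E(x)},\qquad \ulp(x)=2^{E(x)-p+1}.
\]
For a nonzero float, $\uls(x)$ is the largest power of 2 of which $x$ is an integer multiple. We set $\ufp(0)=\uls(0)=0$. A nonzero float is {\bf odd} if $\uls(x)=\ulp(x)$, and {\bf even} otherwise. Powers of 2 are even, and consecutive floats have opposite parities. We write $\circ(x)$ for the float nearest to $x$, the even one in case of a tie.

We cut the exponents into {\bf rows}. Row $\rho$ consists of $\rho p,\dots,\rho p+p-1$. A nonzero float is in the row of its exponent. If this row is $\rho$, its nonzero bits lie in rows $\rho$ and $\rho-1$.

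\subsection{Exact operations}

The {\bf exact sum} replaces two floats $a,b$ by $s=\circ(a+b)$ and $e=a+b-s$. The error $e$ is a float (see \cite{BDMT}). The sum is {\bf idle} if $s=a$ or $s=b$, in which case the pair is unchanged. Otherwise it is {\bf active}. We use three elementary facts.
\begin{enumerate}
\item[(P1)] $|e|\le\min(|a|,|b|)$ and $|s|\le2\max(|a|,|b|)$.
\item[(P2)] If $a$ and $b$ are multiples of a power of 2, so are $s$ and $e$.
\item[(P3)] If $|b|\le2^{-p-2}|a|$, the sum is idle.
\end{enumerate}

A {\bf play} on $r$ floats is a sequence of multisets of at most $r$ nonzero floats. Each move inserts a float, deletes a float, or applies the exact sum to two floats and drops any zero result. The play is {\bf closed} if it has no insertion.

We often split the floats of a play into an upper and a lower group. Until the first active sum between the groups, each group is a play of its own. Suppose that the initial and inserted upper floats have exponent at least $k$. By (P2), the upper floats remain nonzero multiples of $2^{k-p+1}$. With (P3) we obtain a fourth fact.
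\begin{enumerate}
\item[(P4)] If the lower group, playing on its own, stays within magnitude $2^{k-2p-1}$, then no sum between the groups is ever active.
\end{enumerate}
A {\bf gap} of width $G$ below $k$ is an interval $[k-G,k-1]$ that contains the exponent of no current float.

The {\bf rank} of a nonzero float is $\rk(x)=2\lceil\log_2|x|\rceil$, plus 1 if $x$ is odd. The rank list of a multiset is the list of its ranks in increasing order.

\begin{theo}[Descent]\label{th:rank}
Consider an active sum with $|a|\ge|b|$ and $e\ne0$, and let $t=\ulp(a+b)$. Then $|e|\le t/2\le|b|$, and the rank list decreases in lexicographic order.
\end{theo}

\begin{proof}
The number $a+b$ lies strictly between two consecutive floats $s$ and $s'$ at distance $t$, so $|e|\le t/2$. Recall that $a\ne s$. If $a$ lies beyond $s$, then $|b|>|a-s|\ge t/2$, because adjacent spacings differ by a factor of at most 2. Otherwise $|b|\ge|a+b-s'|\ge t/2$. Thus $|b|=t/2$ only if $a=s'$ and the sum is a tie.

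If $|b|>t/2$, then $\lceil\log_2|e|\rceil\le\log_2(t/2)<\lceil\log_2|b|\rceil$. So $\rk(e)$ is smaller than both removed ranks, and the list decreases.

In the remaining case $e=-b$, $s$ is even and $a$ is odd. Then $|a|$ is not a power of 2, so its neighbour satisfies $\lceil\log_2|s|\rceil\le\lceil\log_2|a|\rceil$. Hence $\rk(s)<\rk(a)$ and $\rk(e)=\rk(b)$.
\end{proof}

Descent shows that a closed play comes to rest. The next theorem bounds the number of steps independently of the precision and of the exponents.

\begin{theo}[Closed plays]\label{th:closed}
There is a computable function $f$ such that, for every $p\ge2$, a closed play on $r$ floats has at most $f(r)$ active sums.
\end{theo}

\begin{proof}
We take $f(1)=0$ and use induction on $r$. Put $f'=f(r-1)$, $G=2p+f'+1$ and $c=r(f'+3)$, so that $rG\le cp$. We ignore idle sums.

\emph{Reduction to a bounded range.} Once fewer than $r$ floats remain, at most $f'$ sums follow. Suppose that a gap of width $G$ below $k$ appears, with floats on both sides. By (P1), the lower group on its own stays within $2^{k-G+f'}=2^{k-2p-1}$. By (P4), at most $2f'$ sums follow. It is therefore enough to bound the number $T$ of sums in a play where neither event happens. All these sums have a nonzero error.

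Let $k_0$ be the least initial exponent. All the floats remain multiples of $2^{k_0-p+1}$. The least rank never increases, so the least exponent is always at most $k_0+1$. All the exponents thus lie in
\[
[\,k_0-p+1,\;k_0+1+(r-1)G\,],
\]
an interval of at most $cp$ integers. Each exponent allows at most four ranks. By Theorem~\ref{th:rank},
\begin{equation}\label{eq:count}
\text{a part of the play using $N$ exponents has fewer than $(4N)^r$ sums.}
\end{equation}
In particular $T<(4cp)^r$. This settles any bounded range of $p$. We may now assume $p\ge8$ and $(4cp)^r\le2^{p/2-3}$.

\emph{Strong sums.} Keep the floats in $r$ places. In a sum with $|a|\ge|b|$, put $s$ in the place of $a$ and $e$ in the place of $b$. Call the sum strong if $|b|>2^{-p/2}|a|$, and weak otherwise. A weak sum has $|e|\le|b|$ and $|s-a|\le\eta|a|$, where $\eta=2^{1-p/2}$. Since $\eta T\le1/4$,
\begin{equation}\label{eq:drift}
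1/2\le(1-\eta)^T\le(1+\eta)^T\le2.
\end{equation}
A strong sum has $|e|\le2^{1-p}|a|<2^{1-p/2}|b|$. It multiplies the product of the $r$ magnitudes by less than $2^{2-p/2}\le2^{-p/4}$. The weak sums together multiply this product by at most 2. The final product is at least $2^{-rcp}$ times the initial one. So there are at most $4rc+1$ strong sums, and it remains to bound a run of consecutive weak sums.

\emph{Weak sums.} The {\bf seeds} of such a run are its $r$ initial floats and the errors it produces. By \eqref{eq:drift}, every float is within a factor 2 of the latest seed of its place. Also, the magnitude in a place never exceeds twice an earlier magnitude in that place.

Draw an arrow $k\to k'$ when some sum has an error of exponent $k'$ while the latest seed in the place of $a$ has exponent $k$. For that sum $|E(a+b)-k|\le2$. Given $k$, this leaves five values of $t=\ulp(a+b)$, and
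\[
k'\le k-p+2\le k-p/2.
\]
Fix $t$ and a place, and consider the sums with this $t$ whose error goes to this place. Unless such a sum is the last one, the place later holds an operand of magnitude at least $t/2$, by Theorem~\ref{th:rank}. Its error therefore satisfies $t/4\le|e|\le t/2$. Counting the last sum, these errors have at most three exponents.

So at most $15r$ arrows leave each $k$. A chain has at most $2c$ arrows, since each arrow descends by at least $p/2$. Every seed exponent is reached by a chain from an initial one. The run therefore uses at most $3r(15r)^{2c+1}$ exponents, and \eqref{eq:count} concludes.
\end{proof}

The tie breaking rule matters. Start from $1$, $-1$ and $2^{-p}$, and add the small float alternately to the two large ones. If ties are rounded away from zero, the small float changes sign each time, and the play has $2^p$ active sums.

\subsection{Floating point expansions}

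A list of nonzero floats is {\bf $K$-thin} if any interval of $p$ integers contains the exponents of at most $K$ of its terms. A play is $K$-thin if its list of insertions is. A {\bf $K$-stream} is a finite $K$-thin list with monotone exponents.

The pseudo-expansions of \cite{BDMT} satisfy $|x_{i+1}|\le\epsilon|x_i|$ once their zeros are removed. For $\epsilon\le2^{-p/2}$ they are 2-streams. Merging two of them gives a 4-stream.

\begin{theo}[Growth]\label{th:growth}
There is a computable integer $\gamma(r,K)\ge0$, independent of $p$, with the following property. If the initial and inserted floats of a $K$-thin play on $r$ floats have magnitude at most $2^k$, then all its floats have magnitude at most $2^{k+\gamma(r,K)}$.
\end{theo}

\begin{proof}
We scale so that $k=0$, take $\gamma(1,K)=0$ and use induction on $r$. Put $\gamma'=\gamma(r-1,K)$, $G=2p+\gamma'+1$ and $W=(r+1)G$. It is enough to consider a maximal stretch of the play during which some magnitude exceeds 1. At its start all the magnitudes are at most 2.

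At most $N=K((r+1)(\gamma'+3)+1)$ insertions have an exponent in $[-W,0]$. They cut the stretch into at most $N+1$ periods. At the start of a period, one of the $r+1$ blocks of $G$ exponents in $[-W,-1]$ is a gap, say below $h\le0$. Split the floats at this gap. The insertions of the period join the lower group.

As long as the lower group plays on its own with at most $r-1$ floats, it stays within $2^{h-G+\gamma'}=2^{h-2p-1}<1$. A sum between the groups is then idle. An insertion cannot bring the lower group to $r$ floats, since no magnitude would then exceed 1. So this situation lasts for the whole period. The upper group is a closed play, and the largest magnitude grows by a factor of at most $2^{f(r)}$. We take $\gamma(r,K)=1+(N+1)f(r)$.
\end{proof}

The next statement follows from Theorem~\ref{th:growth}, (P2) and (P4).

\begin{theo}[Isolation]\label{th:iso}
Let $\gamma=\gamma(r,K)$ and $G\ge2p+\gamma+1$. Suppose that a $K$-thin play on $r$ floats has a gap of width $G$ below $k$, and that no later insertion falls in this gap. Then no later sum across the gap is active. The upper floats keep an exponent at least $k-p+1$, and the lower ones an exponent at most $k-G+\gamma$.
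\end{theo}

A float is {\bf created} when it is inserted or produced by an active sum. A large float may remain in a play for an arbitrarily long time. Nevertheless, only a bounded amount of work is done in its row.

\begin{theo}[Load]\label{th:load}
There is a computable integer $\Lambda(r,K)$, independent of $p$, such that a $K$-thin play on $r$ floats creates at most $\Lambda(r,K)$ floats in each row.
\end{theo}

\begin{proof}
Let $\gamma=\gamma(r,K)$ and $G=2p+\gamma+1$. Form a zone from the row and $r+1$ blocks of $G$ exponents on each side of it. At most $N=K(1+2(r+1)(\gamma+3))$ insertions fall in the zone. They cut the play into at most $N+1$ periods.

At the start of a period, one block above the row and one block below it are gaps. Apply Theorem~\ref{th:iso} to both, for this period. The floats outside the two gaps create nothing in the row. The floats between them form a closed play, which creates at most $2f(r)$ floats. We take $\Lambda(r,K)=N+2(N+1)f(r)$.
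\end{proof}

\section{Toolset for the validation of programs}

\subsection{Programs}\label{sec:prog}

A {\bf form} is an expression $\sum_i c_iy_i$ with integer constants $c_i$. Each $y_i$ is $x$, $2^{jp}\ufp(x)$ or $2^{jp}\uls(x)$, for some argument $x$ and some integer constant $j$. An argument $x$ itself may not be multiplied by $2^p$.

A {\bf pass} is a finite flowchart, with loops allowed. It has finitely many {\bf registers} and {\bf memories}, all initially zero. Their contents are the {\bf stored} floats. Its instructions are the following.
\begin{itemize}
\item {\tt read}$(a)$ puts the next input in register $a$, or branches if none is left.
\item {\tt sum}$(a,b)$ replaces two distinct registers by their exact sum $(s,e)$.
\item {\tt swap}$(a,b)$ exchanges two registers, and {\tt clear}$(a)$ sets one to zero.
\item {\tt emit}$(a)$ appends register $a$, if nonzero, to the output and clears it.
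\item {\tt note}$(m,x)$ copies a stored float $x$ into memory $m$.
\item {\tt test} branches on the sign of a form in the stored floats.
\item {\tt choose} branches nondeterministically.
\item {\tt end}, {\tt abort} and {\tt fail} stop the pass.
\end{itemize}
A memory can be tested but is never added. The registers therefore perform a play.

A {\bf program} is an integer $K$ and a finite sequence of passes. Each pass expects either nonincreasing or nondecreasing exponents. The first pass reads a $K$-stream. When a pass reaches {\tt end}, the next one reads its output, in the order of emission or in reverse as the program specifies. The program fails if this list is not sorted as expected, or if a pass reaches {\tt fail}. The instruction {\tt abort} stops the whole program without failure. The program is {\bf correct in precision $p$} if no execution on any $K$-stream fails.

Hypotheses are thus written with {\tt abort}, and conclusions with {\tt fail}. For example, the loop of $\Sigma_3$ is
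\begin{quote}
{\tt read}$(c)$; {\tt sum}$(b,c)$; {\tt sum}$(a,b)$; {\tt sum}$(b,c)$;\\
if $c\ne0$ then \{{\tt emit}$(a)$; {\tt swap}$(a,b)$; {\tt swap}$(b,c)$\}.
\end{quote}
With {\tt choose} and two memories, we can assume that the input is a merge of two lists that each satisfy $|x_{i+1}|\le4\ulp(x_i)$. With another memory we can assert a similar bound on the output. The sufficient condition of \cite{BDMT} for the three-operation exact sum of nonzero floats, $\uls(a)\ge\ulp(b)$, is also a test.

\subsection{Validation in one precision}

\begin{theo}[Decision]\label{th:main}
For each program, correctness in precision $p$ is decidable in nondeterministic space $O(\log p)$ and in deterministic time $p^{O(1)}$. When the program is not correct, a failing input of length $p^{O(1)}$ is found in time $p^{O(1)}$. The implied constants depend on the program, and the procedure can be computed from it.
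\end{theo}

We encode an execution by a word over an alphabet that does not depend on $p$. One tool checks the control flow on this word. A second tool checks that floats with this encoding exist.

We first make each pass check the order of its own output with a memory. Every failure is then a {\tt fail} instruction. A pass emits at most as many floats in a row as it creates there. By Theorem~\ref{th:load}, a pass with $r$ registers and a $K'$-thin input has a $2\Lambda(r,K')$-thin output. By induction over the passes, there are constants $\Lambda$ and $\gamma$ such that in every execution:
\begin{itemize}
\item each row holds at most $\Lambda$ distinct floats and at most $\Lambda$ terms of each list;
\item Theorems~\ref{th:growth} and~\ref{th:iso} hold with this $\gamma$ for every pass.
\end{itemize}

A pair of floats $(s,e)$ is the exact sum of $(a,b)$ if and only if $a+b-s-e=0$ and $\circ(s+e)=s$. The latter condition is a Boolean combination of signs of forms. Indeed, for $s=0$ it means $e=0$. For $s\ne0$ it compares $e$ with half the distances from $s$ to its neighbours, equality being allowed when $\uls(s)>\ulp(s)$. These distances are $\ulp(s)$, except that the inner one is halved when $|s|=\ufp(s)$.

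Let $\mathcal F$ consist of these forms, those of the program, $\ufp(x)-\ufp(y)$ and $\ufp(x)-2^p\ufp(y)$. Over $\mathcal F$, let $n$ bound the number of arguments, let $J$ bound $|j|$, and let $C$ bound $\sum|c_i|$. Put $H=2J+2+C$.

Suppose that the nonzero arguments of a form lie partly in rows at least $\rho$ and partly in rows at most $\rho-H$. The upper arguments contribute a multiple of $2^{p(\rho-1-J)}$. The lower ones contribute a magnitude less than
\[
C\,2^{p(\rho-H+1+J)}\le2^{p(\rho-1-J)}.
\]
This gives the {\bf sign rule}. Cut the arguments into groups wherever their rows are at least $H$ apart. The sign of the form is then the sign of the highest nonzero contribution of a group. Each group spans at most $nH$ rows.

A {\bf catalogue} is a finite family of nonzero floats with at most $\Lambda$ members in each row, numbered within the row. It comes with one list of members for each pass, sorted by rows in the direction of the pass, with at most $\Lambda$ terms in each row. Its {\bf description} has one letter for each row of an interval containing all the members. The letter of row $\rho$ records:
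\begin{itemize}
\item the number of members in each of the rows $\rho-nH,\dots,\rho$;
\item the sign of every form of $\mathcal F$ at every tuple made of these members and zero;
\item the terms of each list that lie in row $\rho$, in order, given by their numbers.
\end{itemize}
The alphabet is finite and independent of $p$. The floats of an execution, with the input lists of its passes, form a catalogue.

\begin{theo}[Control]\label{th:control}
There is a finite automaton, independent of $p$, that accepts the description of every failing execution. If it accepts the description of a catalogue in precision $p$, then the program is not correct in precision $p$.
\end{theo}

\begin{proof}
We first simulate one pass by a nondeterministic automaton that reads the rows in the direction of the pass. Put $B=H+\gamma+1$. The automaton has a {\bf head} on one row and has read the letters up to $B$ rows ahead of it. It represents each nonzero stored float by a pointer to a member of a remembered row.

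A row behind the head is forgotten as soon as it is more than $B$ rows away from the head and from every stored float. The automaton keeps the letters of the other rows it has read, in order. It notes where forgotten rows lie between them, but not how many. This is a bounded amount of information. The automaton refuses to point to a member within $H$ rows of a forgotten row.

Two pointed members with a forgotten row between them are thus more than $H$ rows apart. For any other pair the distance is known. By the sign rule, the automaton evaluates every form correctly.

For {\tt read}, it takes the next term of the input list in the row of the head, advancing the head if needed. It may instead guess that the input is exhausted, and verify this later. For {\tt sum}, it guesses $s$ and $e$ among zero and the remembered members, and checks the forms that define the exact sum. For {\tt emit}, it ticks the next term of the output list in the row of the emitted member, and checks that they agree. A row may be forgotten only if all its output terms are ticked. At {\tt end}, it checks that no unticked term remains, in the remembered or the unread letters. The other instructions are immediate. For the pass that is to reach {\tt fail}, we omit the checks on the output. By construction, an accepting run on a true description follows a true execution of the pass.

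Conversely, take a true execution and its catalogue. We check that the automaton can follow it. If the exponents do not increase, all the floats are multiples of the ulp of the last input, so they lie at most one row ahead of the head. If the exponents do not decrease, they lie at most $\gamma+1\le B$ rows ahead, by Theorem~\ref{th:growth}.

When row $\rho$ is forgotten, the stored floats and the future inputs avoid the rows $\rho-B,\dots,\rho+B$. Theorem~\ref{th:iso} applies to this gap, and the memories only receive copies. So every later float lies in a row at least $\rho+B$ or at most $\rho-B+\gamma$. It is more than $H$ rows away from $\rho$. No pointer is refused, and nothing is emitted later in row $\rho$.

A failing execution consists of passes that reach {\tt end}, followed by one that reaches {\tt fail}. The lists handed over are sorted, so they are determined by their terms row by row. Whether the first list is a $K$-stream can be read from adjacent letters. We conclude because regular languages are effectively closed under reversal, intersection and union.
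\end{proof}

\begin{theo}[Arithmetic]\label{th:arith}
A nondeterministic machine with $O(\log p)$ space, reading a word once, can check that it is the description of a catalogue in precision $p$.
\end{theo}

\begin{proof}
The machine checks that overlapping letters agree on the numbers of members, that the lists refer to existing members, and that the rows outside the word are empty.

For each member it guesses a {\bf shape}: the sign, the position of the leading bit in its row, and the distance, less than $p$, from the leading to the last nonzero bit. A shape takes $O(\log p)$ bits and determines $\ufp$ and $\uls$. The magnitude of a member of row $\rho$ consists of two unknown $p$-bit {\bf blocks}, one in row $\rho$ and one in row $\rho-1$. The shape prescribes some bits of each block. Any choice of the remaining bits gives a float of that shape.

A recorded sign amounts to the truth values of $\phi\ge0$ and $-\phi\ge0$ for a form $\phi$. Write $\phi=\sum_\sigma\lambda_\sigma2^{p\sigma}$, where $\sigma$ runs over a bounded interval of rows and $\lambda_\sigma$ collects the bits of row $\sigma$. Then $\lambda_\sigma$ is an integer combination of blocks of row $\sigma$ and of known powers of 2, and $|\lambda_\sigma|\le C(2^p-1)$. Start with the carry 0 at the lowest of these rows and define the following carries by
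\begin{equation}\label{eq:carry}
2^p\kappa_{\sigma+1}\le\kappa_\sigma+\lambda_\sigma<2^p(\kappa_{\sigma+1}+1).
\end{equation}
All the carries lie in $[-C,C]$, and $\phi\ge0$ if and only if the last one is nonnegative. For $\phi$ and for $-\phi$, the machine guesses carries that agree with the recorded sign.

Once the shapes and the carries are fixed, every remaining condition involves the blocks of a single row. We call these conditions the {\bf system} of the row. Different systems have no unknown in common. Each one has boundedly many unknowns and conditions, and it depends only on the letters and guesses of boundedly many neighbouring rows. The machine keeps these in a sliding window.

To solve a system, the machine guesses the bits of its blocks from the lowest position to the highest, and checks them against the shapes. For each condition \eqref{eq:carry} it keeps a running carry, initially $\kappa_\sigma$. At each position it adds the current bits with their coefficients, divides by 2 and rounds down. The running carry stays in $[-C,C]$, and after $p$ steps it must equal $\kappa_{\sigma+1}$. This takes $O(\log p)$ space. The word is a description if and only if, for some guesses, all the systems have a solution.
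\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We guess a word letter by letter and run both tools on it. This recognizes the precisions in which the program fails, in nondeterministic space $O(\log p)$. That class is closed under complement \cite{Imm,Sze}.

The machine has $p^{O(1)}$ configurations. A graph search finds an accepting computation of polynomial length if there is one. Its guessed shapes and bits spell out a failing input.
\end{proof}

\subsection{Best constants}

Fix an instruction of the program and two stored floats $x$ and $y$. Let $\epsilon^*(p)$ be the supremum of $|y/x|$ over all the visits to this instruction with $x\ne0$, on inputs of all lengths. We set it to 0 if there is no such visit. When $x$ and $y$ are consecutive outputs, $\epsilon^*(p)$ is the least $\epsilon$ for which every output is a pseudo-expansion.

\begin{theo}[Best constant]\label{th:best}
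Fix a program and an integer $m\ge1$. In time $p^{O(1)}$ we can decide whether $\epsilon^*(p)$ lies below, within or above $[2^{-mp},2^{mp}]$. If it lies within, we can compute it exactly as a fraction.
\end{theo}

\begin{proof}
Replace every failure by {\tt abort}, and let the program choose to fail at the given instruction when $x$ and $y$ are nonzero. Mark these two members in the description. The control automaton checks the marks.

If their rows are at least $m+2$ apart, the ratio is above $2^{(m+1)p}$ or below $2^{-(m+1)p}$. The graph search decides whether the first case occurs. Ratios of the second kind do not affect the answer.

Otherwise the blocks of $x$ and $y$ lie in at most $m+3$ consecutive rows. The systems of these rows depend on $O(\log p)$ bits of letters and guesses. We enumerate these data. By graph search, we keep those that extend to an accepting computation. For fixed data the other rows are independent, so every solution of these systems comes from an execution.

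The systems form an integer linear program with boundedly many variables and with coefficients of $O(p)$ bits. A prescribed last nonzero bit is expressed by writing a block as $2^i(2w+1)$. The condition $|y|\ge\theta|x|$ is linear too. Integer programs with a fixed number of variables are solved in polynomial time \cite{Len}.

The ratio is $2^{E(y)-E(x)}$ times a quotient of two integers of $[2^{p-1},2^p)$. Distinct such quotients differ by more than $2^{-2p}$. Hence $O(p)$ bisection steps on $\theta$ produce an optimal solution. We take the largest ratio over all the data kept.
\end{proof}

\subsection{Validation in all precisions}

The machine of Theorem~\ref{th:arith} remembers where the leading bits lie within their rows. We now show that a program can use these positions as counters.

A {\bf bounded counter machine} is a nondeterministic finite automaton with counters $c_1,\dots,c_m$ in $\{0,\dots,p\}$, initially zero. A transition tests which counters equal $0$ or $p$, and changes at most one counter by $\pm1$ without leaving the range. The machine accepts $p$ if it can reach an accepting state.

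Such a machine is a two-way automaton with $m$ heads on a word of $p-1$ identical letters between two end markers. Nondeterministic two-way multihead automata recognize exactly the languages of nondeterministic logarithmic space \cite{Har}. So these machines accept exactly the sets recognized in nondeterministic space $O(\log p)$.

\begin{theo}[Counting]\label{th:count}
From a bounded counter machine we can compute a program that fails in precision $p\ge2$ if and only if the machine accepts $p$. The program has one deterministic pass, which reads the most significant components first. It has no memory. Its only tests compare a register with another register or with zero.
\end{theo}

\begin{proof}
Call two positive floats $t,y$ {\bf linked} if the exact sum of $t$ and $y$ has error $y$, and the exact sum of $t$ and $2y$ has error 0. The first condition gives $y\le\ulp(t)/2$. The second gives $2y\ge\ulp(t)$. So a link forces
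\[
y=2^{-p}\ufp(t).
\]
Conversely, a power of two $t$ is linked to $2^{-p}t$, because $t$ is even. A program can check a link with two copies of $t$ and three copies of $y$. It uses one copy of each for the first sum and compares the error with another copy of $y$. It then adds the last two copies of $y$ to obtain $2y$.

The program holds two copies of each of $m+1$ positive {\bf tokens} $t_0,\dots,t_m$. They represent the counters $c_i=E(t_0)-E(t_i)$. The program cannot make copies, but it can read them and check that they are equal.

Choose $\ell$ so that $\ell$ bits encode a transition together with a permutation of $\{0,\dots,m\}$. The input is read in rounds of $N=\ell+8(m+1)$ floats. The first round must consist of equal positive floats, which become the tokens. Each later round proceeds as follows, and the program aborts if a check does not hold or the input ends.
\begin{enumerate}
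\item The signs of the first $\ell$ floats select a transition from the current state and a permutation.
\item The transition fixes $d_0,\dots,d_m\in\{0,1\}$. To increment $c_i$, only $d_i$ is 1. To decrement $c_i$, only $d_i$ is 0. If no counter changes, all are 0.
\item The program reads $m+1$ groups of eight equal positive floats. The permutation names their values $z_0,\dots,z_m$. From at most six copies of $z_i$ it makes three copies of $y_i=2^{d_i}z_i$.
\item It checks the tests of the transition, reading $t_i=t_0$ as $c_i=0$ and $t_i=y_0$ as $c_i=p$.
\item It checks that $t_i$ and $y_i$ are linked, for each $i$. Two unused copies of $z_i$ become the new token $t_i$.
\end{enumerate}
The program fails when the simulated state is accepting.

If a round succeeds, then $z_i=2^{-p-d_i}\ufp(t_i)$. The new counters are $c_i+d_i-d_0$, as required. The old tokens are either all equal or all powers of 2, and $y_0=2^{-p}\ufp(t_0)$. So the tests of step 4 have their intended meaning. A failure of the program therefore yields an accepting run.

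Conversely, take an accepting run and start with all the tokens equal to 1. In each round, list the groups by decreasing value, and give the first $\ell$ floats the magnitude $z_0$. All the checks hold. The magnitudes of a round lie in $[2^{-p}z_0,z_0]$, and $z_0$ is divided by at least $2^p$ from one round to the next. The list is therefore sorted, and an interval of $p$ exponents meets at most two rounds. It is a $K$-stream for $K=2N$, and the program fails on it.
\end{proof}

\begin{theo}[All precisions]\label{th:all}
\leavevmode
\begin{enumerate}
\item A set $P\subseteq\{2,3,\dots\}$ is the set of precisions in which some program is correct if and only if it is recognized in nondeterministic space $O(\log p)$. Equivalently, the binary numerals of $P$ form a context-sensitive language.
\item It is undecidable whether a program is correct in all precisions. No computable function of the program bounds the least precision in which it fails.
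\item For some fixed program, correctness in a precision given in binary is PSPACE-complete.
\end{enumerate}
These statements remain true for the restricted programs of Theorem~\ref{th:count}.
\end{theo}

\begin{proof}
One direction of the first statement is Theorem~\ref{th:main}. For the other, the complement of $P$ lies in the same class \cite{Imm,Sze}, and we apply Theorem~\ref{th:count} to it. Space $O(\log p)$ is linear in the length of the numeral, and nondeterministic linear space defines the context-sensitive languages \cite{Kur}.

It is undecidable whether a two-counter machine started from zero halts \cite{Min}. Bound its counters by $p$, blocking any increment beyond $p$. The original machine halts if and only if the bounded one accepts some $p$. Theorem~\ref{th:count} gives the undecidability. A computable bound on the least failing precision would contradict it, by Theorem~\ref{th:main}.

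Finally, the truth of quantified Boolean formulas is PSPACE-complete and is decided in linear space. We encode the formulas as binary numerals and apply the first statement.
\end{proof}

\section*{Conclusion}

For the programs studied here, validation for all lengths in one precision needs no invariant from the user. Its cost is polynomial in $p$, although the registers have exponentially many states. The cost cannot be made polynomial in $\log p$ for every program unless $\mathrm P=\mathrm{PSPACE}$. Proofs that are generic in both the length and the precision, like those of \cite{BDMT}, cannot be found by any complete automatic method. Nor can they be replaced by checking a computable number of small precisions.

Two limits remain.
\begin{itemize}
\item The degree of the polynomial depends on the program, and our general bounds on it are very large. The procedure has not been implemented. A practical version should use the actual load of the operator.
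\item The full multiplication and division of \cite{BDMT} are not covered. They use products, and their lists of partial products are not $K$-thin for a fixed $K$.
\end{itemize}

\end{document}
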